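# The Limits of Time Reversibility for Wavelet Curve Estimators

Claude

*Autonomous unpublished manuscript*

A linear wavelet regression estimate generally changes when the data are read in the opposite direction. We determine how small this change can be made with a real, orthonormal, dyadic scaling function that has support length at most $L$ and reproduces polynomials of a fixed degree $q\ge1$. In operator norm, the least possible discrepancy is $\{(K_q+o(1))L\}^{-L/q}$ as $L\to\infty$, where $K_q=2^{q+1}\pi^{-2}\int_0^\pi\sin^q\xi\,d\xi$. The lower bound holds for every such scaling function, and continuous ones attain it in this asymptotic sense. The scaling function itself cannot come nearly so close to symmetry: its $L^2$ distance from each of its reflections about an integer or half-integer is at least $L^{-(2/3+o(1))L/q}$.

KEY WORDS: Carleman's formula; Compact support; Multiresolution analysis; Nonparametric regression; Spectral factorization; Symmetry.

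## 1. INTRODUCTION

A curve estimate should not depend on the direction in which the data are read. Estimators built from a symmetric kernel have this property. Those built from compactly supported orthonormal wavelets usually lack it, and we ask how much of the defect a good choice of wavelet can remove.

Consider observations $Y_i=r(t_i)+\varepsilon_i$, $i=1,\dots,n$, at fixed points of $[0,1]$, with independent, centered errors of variance $\sigma^2>0$. Antoniadis, Grégoire, and McKeague (1994) studied the estimator

$$\hat r(t)=\sum_{i=1}^nY_i\int_{A_i}E_m(t,s)\,ds,\qquad E_m(t,s)=2^m\sum_{k\in\mathbb Z}\varphi(2^mt-k)\varphi(2^ms-k),$$

where $\varphi$ is a scaling function and the intervals $A_i\ni t_i$ partition $[0,1]$. Reversing the data, smoothing, and reversing the result gives

$$\hat r_{\rm rev}(t)=\sum_{i=1}^nY_i\int_{A_i}E_m(1-t,1-s)\,ds.$$

In their section 3.2 they pointed out that the two estimates differ. They attributed this to a theorem of Daubechies (1988; 1992, thm. 8.1.4), by which the Haar function is the only symmetric scaling function that is real, orthonormal, and compactly supported. Their remedy was to use $t\hat r(t)+(1-t)\hat r_{\rm rev}(t)$, which is no longer an orthogonal projection of the data.

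We keep the projection. Let $\Delta(\varphi)$ be the operator norm of the difference between $E_m$ and its reversal. Let $\Delta_q(L)$ be its infimum over real orthonormal scaling functions that have support length at most $L$ and reproduce polynomials of degree $q$. Our main result is that, for each fixed $q\ge1$,

$$\lim_{L\to\infty}L\,\Delta_q(L)^{q/L}=\frac{\pi^2}{2^{q+1}\int_0^\pi\sin^q\xi\,d\xi}.\tag{1}$$

For $q=1,2,3$ the limit is $\pi^2/8$, $\pi/4$, and $3\pi^2/64$.

Exact symmetry is available if one gives up compact support (Meyer 1990), orthogonality (Cohen, Daubechies, and Feauveau 1992), or real values (Lawton 1993). The closest work that retains all three concerns nearly symmetric filters. Daubechies (1993) introduced the least asymmetric wavelets and the coiflets. Further designs were given by Wei, Bovik, and Evans (1997), Monzón, Beylkin, and Hereman (1999), and Abdelnour and Selesnick (2001). Kateb and Lemarié-Rieusset (1997) found the asymptotic phase of the minimum-phase Daubechies filters. These studies treat particular families and assess the filter or the scaling function. We know of no published optimal rate for the projection.

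The distinction matters, because the estimator depends only on the space spanned by the translates of $\varphi$. We show that the asymmetry of $\varphi$ itself cannot decay at the rate (1). Our construction reaches that rate by allowing a phase distortion that cancels in the projection.

Section 2 fixes notation and expresses $\Delta$ through a polynomial. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Section 5, apart from two approximation lemmas in the Appendix.

## 2. BACKGROUND ON FILTERS AND REFLECTION

A *scaling function* will be a real, compactly supported $\varphi\in L^2(\mathbb R)$ with integral 1 and orthonormal integer translates, satisfying

$$\varphi(x)=\sum_kc_k\varphi(2x-k).$$

Its *filter* is $H(z)=\frac12\sum c_kz^k$. With $\hat\varphi(\xi)=\int\varphi(x)e^{i\xi x}dx$, we have $\hat\varphi(2\xi)=H(e^{i\xi})\hat\varphi(\xi)$ and

$$H(1)=1,\qquad |H(z)|^2+|H(-z)|^2=1\quad(|z|=1).\tag{2}$$

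Conversely, suppose that a Laurent polynomial $H$ with real coefficients satisfies (2) and that $H(e^{i\xi})\ne0$ for $|\xi|\le\pi/3$. Then $\prod_{j\ge1}H(e^{i\xi/2^j})$ is the Fourier transform of a scaling function (Daubechies 1992, sec. 6.2 and cor. 6.3.2).

**Definition 2.1.** The class $\mathcal F(L,q)$ consists of the scaling functions whose nonzero $c_k$ lie among $L+1$ consecutive indices and whose filter is divisible by $(1+z)^{q+1}$.

The first condition says that $\varphi$ is supported by an interval of length $L$. The second says that $E_m$ reproduces polynomials of degree at most $q$ (see Strang 1989). We write

$$\Delta(\varphi)=\|E_0-E_0^{\rm rev}\|_{L^2\to L^2},\qquad \Delta_q(L)=\inf_{\varphi\in\mathcal F(L,q)}\Delta(\varphi),$$

where $E_0^{\rm rev}$ has kernel $E_0(-x,-y)$. Integer translation of $\varphi$ does not change $\Delta$.

**Lemma 2.2.** Let $B(z)=\sum_k(\varphi*\varphi)(k)z^k$. Then $B(e^{i\xi})=\sum_l\hat\varphi(\xi+2\pi l)^2$ almost everywhere, $|B|\le1$ on the unit circle, and

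$$B(z^2)=H(z)^2B(z)+H(-z)^2B(-z),\qquad \Delta(\varphi)^2=\max_{|z|=1}\{1-|B(z)|^2\}.\tag{3}$$

We shall continue such identities away from the unit circle. Put

$$f^*(z)=\overline{f(1/\bar z)},\qquad \|f\|_y=\max_{|z|=e^y}|f(z)|,\qquad \mathbb A(y)=\{z:e^{-y}\le|z|\le e^y\}.$$

A Laurent polynomial has degree at most $d$ if its exponents lie in $[-d,d]$. In that case $e^{-dy}\|f\|_y$ is nonincreasing, by the maximum principle. For any analytic $f$, the three-circles theorem says that $\log\|f\|_y$ is convex in $y$.

## 3. TIME REVERSAL IN NONPARAMETRIC REGRESSION

We first relate $\Delta$ to the behavior of the estimates.

**Proposition 3.1.** Fix $\varphi\in\mathcal F(L,q)$. For all data and all $m\ge0$,

$$\int_0^1(\hat r-\hat r_{\rm rev})^2\,dt\le\Delta(\varphi)^2\sum_i|A_i|Y_i^2.$$

If $|A_i|=1/n$, $m\to\infty$, and $n2^{-m}\to\infty$, then

$$\frac{\int_0^1\operatorname{var}(\hat r-\hat r_{\rm rev})\,dt}{\int_0^1\operatorname{var}(\hat r)\,dt}\to v(\varphi),\qquad\text{where}\quad\frac{\Delta(\varphi)^2}{2L+1}\le v(\varphi)\le2\Delta(\varphi)^2.$$

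Thus (1) is unchanged if $\Delta$ is replaced by the average discrepancy $v^{1/2}$. From now on, $q\ge1$ is fixed and

$$I_q=\int_0^\pi\sin^q\xi\,d\xi,\qquad K_q=2^{q+1}I_q/\pi^2.$$

### 3.1 A Lower Bound

**Theorem 3.2.** For every $\epsilon>0$ and all sufficiently large $L$, each $\varphi\in\mathcal F(L,q)$ satisfies

$$\Delta(\varphi)>e^{-\epsilon L}(K_qL)^{-L/q}.$$

No smoothness is assumed. The restriction $q\ge1$ is necessary, because the Haar function reproduces constants and has $\Delta=0$.

### 3.2 Attaining the Bound

**Theorem 3.3.** For all sufficiently large $L$ there is a $\varphi_L\in\mathcal F(L,q)$ with

$$\Delta(\varphi_L)\le e^{o(L)}(K_qL)^{-L/q}.$$

For each $s<\log_2(4/I_{q+1})$ there is a constant $C$ such that $|\hat\varphi_L(\xi)|\le C(1+|\xi|)^{-s}$ for all large $L$.

Theorems 3.2 and 3.3 together give (1). Since $I_2<2$, $I_6<1$, and $I_q$ decreases to zero, the functions $\varphi_L$ are eventually continuous for every $q\ge1$ and continuously differentiable for $q\ge5$. They have any prescribed number of derivatives if $q$ is large enough.

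### 3.3 Symmetry of the Scaling Function

One might try to prove Theorem 3.3 by making $\varphi$ symmetric to the required accuracy. The next result rules this out.

**Theorem 3.4.** There is a constant $C$, depending only on $q$, such that for all large $L$ and all $\varphi\in\mathcal F(L,q)$,

$$\min_{\kappa\in\mathbb Z}\|\varphi-\varphi(\kappa-\cdot)\|_{L^2}\ge(CL)^{-2L/(3q)}.$$

To see why the projection can do better, let $\beta$ be a smooth, real, odd, $2\pi$-periodic function. Multiplying $\hat\varphi$ by $e^{i\beta(\xi)}$ leaves $E_0$ unchanged, but it multiplies the filter by

$$e^{i\{\beta(2\xi)-\beta(\xi)\}}.\tag{4}$$

A phase distortion of this form spoils the symmetry of $\varphi$ without affecting the estimator. The filters in Theorem 3.3 have linear phase apart from such a factor and a very small remainder.

## 4. DISCUSSION

By (1), the shortest support for which $\Delta\le\delta$ has length asymptotic to $q\log(1/\delta)/\log\log(1/\delta)$ as $\delta\to0$. For fixed $q$, near reversibility therefore costs less than a logarithmic number of filter coefficients.

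The constructed filters converge in modulus. For $q=1$ the limit is $\cos\{\frac\pi2\sin^2(\xi/2)\}$. Their additional coefficients serve mainly to correct the phase.

The results are asymptotic, and they do not cover sequences in which $q$ grows with $L$, such as the Daubechies family. The construction uses a fixed point theorem, and we have not computed the filters. It does not address edge effects, which were a second motive for symmetrization in Antoniadis et al. (1994). We do not claim that the exponent $2/3$ in Theorem 3.4 is sharp.

Two classical devices enter the proofs. The last step of the lower bound is a version of Carleman's formula for sectors (see Levin 1996). Lemma A.2 is a product-formula approximation by polynomial unitary matrices, as in Pressley and Segal (1986) and Oswald and Shingel (2009). Nearly unimodular polynomials with superexponentially small error also arise in quantum signal processing (Low and Chuang 2017; Haah 2019).

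## 5. PROOFS

Constants may depend on $q$.

### 5.1 Proofs of Lemma 2.2 and Proposition 3.1

Periodizing $\hat\varphi^2$ gives the formula for $B$. Separating even and odd terms gives the first identity in (3).

We use the standard decomposition of a shift-invariant space into fibers (de Boor, DeVore, and Ron 1994). Represent $f\in L^2$ by the sequences $(\hat f(\xi+2\pi l))_l$. For almost every $\xi$, the operator $E_0$ projects onto the unit vector $(\hat\varphi(\xi+2\pi l))_l$, and $E_0^{\rm rev}$ projects onto its complex conjugate. The inner product of these vectors has modulus $|B(e^{i\xi})|$. Hence the difference of the projections has norm $(1-|B|^2)^{1/2}$, which proves the lemma.

The first assertion of the proposition follows by rescaling, since $E_m(1-t,1-s)=2^mE_0(-2^mt,-2^ms)$.

For the second, let $\mathcal K=E_0-E_0^{\rm rev}$. Average $\mathcal K(2^mt,\cdot)$ over each of the $n$ cells of length $2^m/n$ in $[0,2^m]$. The variance of $\hat r(t)-\hat r_{\rm rev}(t)$ is $\sigma^22^m/n$ times the squared $L^2$ norm of the resulting step function. The kernel is a combination of boundedly many translates of $\varphi$ and $\varphi(-\cdot)$. Away from the ends, cell averages converge in $L^2$ uniformly over these translates, and the ends contribute a fraction $O(2^{-m})$. The same argument applies to $E_0$, for which $\int_0^1\int E_0^2\,dy\,dx=1$. The ratio therefore tends to

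$$v=\int_0^1\!\!\int\mathcal K(x,y)^2\,dy\,dx=2-2\sum_k(\varphi*\varphi)(k)^2.$$

This is twice the mean of $1-|B|^2$. A nonnegative trigonometric polynomial of degree at most $2L$ is bounded by $4L+1$ times its mean, which gives the stated inequalities. ∎

### 5.2 Proof of Theorem 3.2

Polynomial reproduction enters through the following lemma.

**Lemma 5.1.** Consider a sequence of smooth real functions $\Phi$ with $\Phi'(\xi)=\sum_j\psi_je^{ij\xi}$. Suppose that

- (a) $\sum_{|j|>q}|j|^q|\psi_j|\to0$;
- (b) $\Phi^{(k)}(0)\to0$ and $\Phi^{(k)}(\pi)\to0$ for $1\le k\le q$;
- (c) $\liminf|\Phi(\pi)-\Phi(0)|\ge\pi$.

Then $\liminf|\psi_q|\ge2/(\pi K_q)$.

*Proof.* A trigonometric polynomial of degree at most $q$ with zeros of order $q$ at $0$ and $\pi$ is a multiple of $\sin^q\xi$. By finite dimensionality, (a) and (b) give $\Phi'=a\sin^q\xi+o(1)$ uniformly, for some sequence of real numbers $a$. By (c), $|a|I_q\ge\pi-o(1)$. Finally, $|\psi_q|=2^{-q}|a|+o(1)$ and $\pi/(2^qI_q)=2/(\pi K_q)$. ∎

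Put $\lambda=q^{-1}\log(K_qL)+\epsilon$. Suppose that, along a sequence $L\to\infty$, some $\varphi\in\mathcal F(L,q)$ has $\Delta(\varphi)\le e^{-L\lambda}$.

*Step 1: A nearly unimodular function.* The Laurent polynomial $D=1-BB^*$ has degree at most $2L$, and $\|D\|_0\le e^{-2L\lambda}$. Let $y_1$ be the largest number in $[0,2\lambda]$ for which $|D|\le\frac12$ on $\mathbb A(y_1)$. Then $y_1\ge\lambda-1$, and $B$ has no zeros in $\mathbb A(y_1)$.

Factor $B$ into terms $1-z/a$ for its zeros outside the annulus and $1-a/z$ for those inside. This gives $B=cz^\kappa e^{b(z)}$, where $\kappa$ is an integer, $b$ is analytic on $\mathbb A(y_1)$, and

$$|b|\le CLe^{y-y_1}\quad\text{on }\mathbb A(y),\qquad y\le y_1-1.\tag{5}$$

Define $M=HH^*$, $F(z)=H(z)H^*(-z)$, and

$$G(z)=i^\kappa F(z)\exp\tfrac14\{b(z)-b^*(z)-b(-z)+b^*(-z)\},$$

$$U=2M-1+i(G+G^*),\qquad Z=-i(G-G^*).$$

By (2), $GG^*=M(1-M)$, so

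$$UU^*=1-Z^2.\tag{6}$$

On the unit circle, $\arg G^2$ is the angle between the two terms that sum to $B(z^2)$ in (3). With $S=(1-D)^{1/2}$ and $S_-(z)=S(-z)$, the cosine rule gives

$$1-D(z^2)=\{MS+(1-M)S_-\}^2-SS_-Z^2.\tag{7}$$

This identity extends analytically to $\mathbb A(y_1)$. On the unit circle it implies $SS_-Z^2\le D(z^2)$, and hence

$$\|Z\|_0\le2e^{-L\lambda}.\tag{8}$$

Let $h(y)=\log\max(1,\|M\|_y,\|F\|_y)$. Since $M$ and $F$ have degree at most $L$, the function $h(y)-Ly$ is nonincreasing, and $h(0)=0$. Note also that $F^*(z)=F(-z)$ and $Z^*=Z$.

*Step 2: Comparison of two annuli.* Let $y_0$ be the largest number not exceeding $\min(\lambda,0.6y_1)$ for which $|Z|\le\frac12$ on $\mathbb A(y_0)$. We claim that

$$y_0\ge\lambda/4,\qquad y_1\ge1.9y_0,\qquad\text{and either }y_0=\lambda\text{ or }\|Z\|_{y_0}=\tfrac12.\tag{9}$$

By (5), $\log\|Z\|_{\lambda/2}\le L\lambda/2+o(L)$. With (8) and convexity, this proves the first claim. The other two are immediate if $y_1\ge1.9\lambda$.

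If $y_1<1.9\lambda$, then

$$\|D\|_{y_1}=\tfrac12,\qquad\|D\|_{y_1/2}\le e^{-L\lambda},\qquad\|M\|_{y_1/2}\le e^{0.95L\lambda}.$$

On $|z|=e^{y_1/2}$, identity (7) therefore reads $D(z^2)=(1+o(1))Z^2+o(1)$. Thus $\|Z\|_{y_1/2}>\frac12$, so $y_0<y_1/2$, and (9) follows.

By (5) and (9), $b=o(L)$ on $\mathbb A(1.5y_0)$. The definitions and (6) now give, uniformly for $0\le y\le1.5y_0$,

$$\begin{aligned}\log\max(\|U\|_y,\|U^*\|_y,\|Z\|_y)&\le h(y)+o(L),\\ h(y)&\le\log\max(1,\|U\|_y,\|U^*\|_y)+o(L).\end{aligned}\tag{10}$$

*Step 3: The phase of $U$.* Write $z=e^{y+i\xi}$. Let $\Phi(\xi)$ be a continuous argument of $U(e^{i\xi})$, with $\Phi'=\sum\psi_je^{ij\xi}$. We have $U(\pm1)=\pm1$, and $G$ vanishes to order $q+1$ at $\pm1$. Thus conditions (b) and (c) of Lemma 5.1 hold.

On $\mathbb A(y_0)$ the function $\log|U|$ is harmonic, and it is $O(L\lambda)$ by (6) and (10). Its $y$ derivative at $y=0$ is $\Phi'$. Comparing its Fourier coefficients at $y=\pm y_0$ gives

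$$|\psi_j|\le CL\lambda|j|e^{-|j|y_0},\qquad j\ne0.\tag{11}$$

Since $\Phi'(0)=0$, it follows that $\psi_0=O(L\lambda e^{-y_0})$. In particular, $\lambda\psi_0=o(L)$.

*Step 4: Growth of $Z$.* Let $u$ be either $\log|U|$ or $\log|U^*|$, and let $\bar u(y)$ be its mean on $|z|=e^y$. This mean is convex and equals $\pm\psi_0y+o(1)$ on $[0,y_0]$. It is therefore $o(L)$ on $[0,y_0]$ and at least $-o(L)$ on $[0,1.5y_0]$. By (10), the mean of $|u|$ is $O(L\lambda)$ throughout the latter range.

Put $w=2\log\lambda$. Seen from the middle circle of an annulus of logarithmic half-width $w$, harmonic measure has on each boundary circle the density

$$\frac1{4\pi}\sum_j\frac{e^{ij\xi}}{\cosh jw}=\frac{1+O(\lambda^{-2})}{4\pi}.$$

Since $u$ is subharmonic, for $w\le y\le1.5y_0-w$ we obtain

$$\max_{|z|=e^y}u\le\tfrac12\{\bar u(y-w)+\bar u(y+w)\}+o(L).\tag{12}$$

At $y=y_0-w$, (10) and (12) give $h(y_0-w)=o(L)$. Consequently $\bar u(1.5y_0)\le L(y_0/2+w)+o(L)$. Convexity and $w^2=o(y_0)$ then give $\bar u(y_0+2w)\le2Lw+o(L)$.

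A second use of (10) and (12), at $y=y_0+w$, yields $h(y_0+w)\le Lw+o(L)$. Hence

$$\log\|Z\|_{1.5y_0}\le Ly_0/2+o(L).\tag{13}$$

If $y_0<\lambda$, then (8), (9), (13), and convexity give $-\log2\le L(y_0-\lambda)/3+o(L)$. In every case, therefore, $y_0=\lambda-o(1)$. By (11), condition (a) of Lemma 5.1 holds as well.

Let $\Omega(y)=\log(1+\|Z\|_y^2)$. By convexity, $\Omega(y)\le e^{-L(y_0-y)}$ on $[0,y_0]$, and $\Omega(y)\le\log2+(2+o(1))L(y-y_0)$ on $[y_0,1.5y_0]$. Thus

$$\int_0^{1.5y_0}\Omega(y)e^{-qy}dy\le\frac{2e^{-q\epsilon}}{q^2K_q}+o(1).\tag{14}$$

*Step 5: Carleman's argument.* Put $\chi(\xi)=\cos(q\xi+\arg\psi_q)$ and $y_2=1.5y_0$. The zeros of $\chi$ divide the region $0<y<y_2$ into $2q$ sectors. In each sector the function

$$|\chi(\xi)|\,\frac{\sinh q(y_2-y)}{\sinh qy_2}$$

is positive and harmonic, and it vanishes on the two rays and the outer arc. Apply Green's formula to this function and to $\log|U|$ where $\chi>0$, or $\log|U^*|$ where $\chi<0$. The interior terms are nonnegative. Zeros on the boundary cause only integrable logarithmic singularities.

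On the unit circle both logarithms are $o(1)$, and their $y$ derivatives are $\Phi'$ and $-\Phi'$. The outer arcs contribute at most $CL\lambda e^{-qy_2}=o(1)$. On each ray the two adjacent sectors contribute $\log|UU^*|\le\Omega(y)$, with a nonnegative weight at most $qe^{-qy}$. Summing over the sectors gives

$$2\pi|\psi_q|=\int_0^{2\pi}\Phi'\chi\,d\xi\le2q^2\int_0^{y_2}\Omega(y)e^{-qy}dy+o(1).$$

By (14), $\limsup|\psi_q|\le2e^{-q\epsilon}/(\pi K_q)$. This contradicts Lemma 5.1. ∎

### 5.3 Proof of Theorem 3.3

We build the filter from two functions that are nearly unimodular on the unit circle. Their half-difference of phases determines the modulus of the filter. Their common phase is brought into the form (4). A fixed point argument makes this compatible with finite length, exact orthogonality, and exact polynomial reproduction.

Let $N$ be a large odd integer, and put

$$d=qN,\qquad\rho=(K_qd)^{1/q},\qquad R=\rho^2/32.$$

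All estimates as $N\to\infty$ are uniform in the parameters introduced below.

Let $\mathcal W$ be the Banach algebra of Laurent series with norm $\|f\|=\sum|f_k|R^{|k|}$. For a function expanded on $|z|=R$, write $|f|_R=\sum|f_k|R^k$ and $\Pi f=\sum_{k>0}f_kz^k$. The norm $|\cdot|_R$ is submultiplicative, and $\|\Pi f\|\le|f|_R$. For $f\in\mathcal W$, both $|f|_R$ and $|f^*|_R$ are at most $\|f\|$.

*Step 1: Coordinates.* We use the following conventions.

| | $q$ odd | $q$ even |
|---|---|---|
| $\omega$ | $i$ | $-1$ |
| $(e_+,e_-)$ | $(e^{i\pi/4},e^{-i\pi/4})$ | $(z,1)$ |
| $(\ell(\xi),\kappa)$ | $(\pi/4,0)$ | $(\xi/2,1)$ |
| admissible pair $(f_+,f_-)$ | $f_-(z)=f_+(-z)=\overline{f_+(\bar z)}$ | both even, with real coefficients |
| space $\mathcal V$ | real cosine series, odd harmonics | real sine series, even harmonics |

In both cases $e_\pm=e^{i\kappa\xi/2\pm i\ell(\xi)}$ on the unit circle. Admissible pairs form a real algebra that is preserved by $*$ and $\Pi$.

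For a Laurent series $\mu$, put $\zeta_\pm(z)=\mu(z)\pm\omega\mu(-z)$. The map $\mu\mapsto(\zeta_+/e_+,\zeta_-/e_-)$ is a bijection from series with real coefficients to admissible pairs. On the unit circle,

$$\mu=\tfrac12(\zeta_++\zeta_-),\qquad|\zeta_+|^2+|\zeta_-|^2=2\{|\mu(z)|^2+|\mu(-z)|^2\}.\tag{15}$$

Let $\mathcal V_q$ consist of the elements of $\mathcal V$ of degree at most $q$. For smooth $\vartheta\in\mathcal V$ there is a unique $\mathcal H\vartheta\in\mathcal V_q$ with $\vartheta-\mathcal H\vartheta=O(\xi^{q+1})$ at zero. Indeed, there are $\lceil q/2\rceil$ conditions and as many unknowns, and a solution of the homogeneous system has $2q+2$ zeros counted at $0$ and $\pi$.

Our target phase is

$$\Theta_0(\xi)=\frac\pi{2I_q}\int_0^\xi\sin^qt\,dt,\qquad\vartheta_0=\Theta_0-\ell\in\mathcal V_q.$$

*Step 2: Placing the zeros.* Let $\nu$ run over the $N$th roots of unity, none of which is purely imaginary. The numbers $\Lambda_l=\sum_\nu\operatorname{sgn}(\operatorname{Re}\nu)\nu^l$ are real, and comparison of Riemann sums with integrals gives

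$$\Lambda_1=2N/\pi+O(1),\qquad|\Lambda_l|\le N,\qquad\Lambda_l=O(l)\ \text{ for even }l\ge2.\tag{16}$$

For $a\in\mathcal V_q$, write $a=T+T^*$, where $T$ contains the positive powers of $z$. Put $\tau=2iT/\Lambda_1$, so that $(\tau,-\tau)$ is admissible. When $a=\vartheta_0$, the leading coefficient of $\tau$ is $\tau_q=(1+o(1))(i\rho)^{-q}$.

Restrict $a$ to a fixed closed ball about $\vartheta_0$, so small that $0.9\le(i\rho)^q\tau_q\le1.1$. For $|z|\ge\rho/4$,

$$\tau=\tau_qz^q(1+o(1)),\qquad z\tau'/\tau=q+o(1).\tag{17}$$

Also, $|\tau|\le\frac13$ for $|z|\le\rho/4$, and $\tau=O(1/N)$ for $|z|\le2$.

For each sign, $(\pm\tau)^N=1$ has $d$ simple roots $z^0_{\pm,k}$, with moduli between $\rho/2$ and $3\rho/2$. Label them continuously in $a$. Call a root *outer* if $\operatorname{Re}(\pm\tau)<0$ there, and *inner* otherwise.

For even $q$ we change six labels among the roots with sign $+$. The equation $\tau=1$ has a pair of purely imaginary roots, since $\tau(ix)$ is real, vanishes at $x=0$, and tends to $+\infty$. Declare this pair outer, and declare one outer quadruple $\{\pm z,\pm\bar z\}$ inner.

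Let $z_{\pm,k}=z^0_{\pm,k}(1+\delta_{\pm,k})$, where $|\delta_{\pm,k}|\le1/d$. We require the $\delta$'s to be equal at opposite roots and conjugate at conjugate roots. Define

$$P_\pm=\prod_{\rm outer}(1-z/z_{\pm,k})\prod_{\rm inner}(1-z/z_{\pm,k})^*,\qquad Q_\pm=e_\pm P_\pm.$$

The pair $(P_+,P_-)$ is admissible. The exponents of each $Q_\pm$ span an interval of length $d$, and the two intervals differ by a shift of at most one.

We claim that

$$|Q_\pm/Q_\mp|_R=O(1),\qquad|Q_\pm^*/Q_\mp^*|_R=O(1).\tag{18}$$

By Cauchy's estimates, it suffices to bound these ratios on $R/2\le|z|\le2R$. With $\delta=0$ and the original labels, the products are

$$P^0_\pm=\prod_{\operatorname{Re}\nu<0}(1\mp\tau/\nu)\prod_{\operatorname{Re}\nu>0}(1\mp\tau/\nu)^*.\tag{19}$$

In the region considered, $|\tau|\ge cN$ and $\tau^*=O(1/N)$. So the ratios formed from $P^0_\pm$ and their adjoints are bounded. The $\delta$'s introduce $O(d)$ factors of the form $1+O(1/d)$. For even $q$, the relabeling multiplies $|P_+/P_-|$ by a factor comparable to $\rho^2/|z|^2$. This compensates for $|e_+/e_-|=|z|\asymp\rho^2$. For the adjoints, both factors are inverted. This proves (18).

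*Step 3: Two linear equations.* The remaining parameters are constants $\alpha_\pm\in[\frac12,2]$, equal when $q$ is odd, and a real series

$$\eta(\xi)=\sum_{j\ge1\text{ odd}}\eta_j\sin j\xi,\qquad|\eta_j|\le C_0(2R)^{-j}.\tag{20}$$

The constant $C_0$ is chosen in Step 4. The parameters $(a,\delta,\alpha,\eta)$ form a compact convex set, with the norm of $\mathcal W$ used for $\eta$.

Lemma A.2 factors multiplication of $\mu$ by $e^{-i\eta}$, in the coordinates $\zeta$, as $\mathbf T(\mathbf I+\mathbf E)$. Both factors are unitary on the unit circle and preserve reality of $\mu$. The entries of $\mathbf T$ have degree $O(\log^3d)$, and $\|\mathbf E\|=o(1)$.

We first seek $X_\pm\in\mathcal W$, with zero constant terms, such that

$$\zeta_\pm=\alpha_\pm Q_\pm(1+X_\pm)$$

has the following property:

$$\text{the exponents of }[(\mathbf I+\mathbf E)\zeta]_\pm\text{ lie within the range of those of }Q_\pm.\tag{21}$$

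Put $\mathcal D_\pm f=\Pi(f/Q_\pm)+\{\Pi(f^*/Q_\pm^*)\}^*$. If $\mathcal D_\pm f=0$, then $f$ has no exponent above or below those of $Q_\pm$. Since $\mathcal D_\pm\zeta_\pm=\alpha_\pm X_\pm$, it suffices to solve

$$X_\pm=-\alpha_\pm^{-1}\mathcal D_\pm[(\mathbf E\zeta)_\pm].$$

By (18), the right side is an affine map of $(X_+,X_-)$ whose linear and constant parts have norm $o(1)$. It preserves admissibility. Hence there is a unique solution, it is admissible, and $\|X_\pm\|=o(1)$. Put $W_\pm=(1+X_\pm)(1+X_\pm^*)$.

Lemma A.1 supplies a polynomial $g$ of degree $d$, with $(g,-g)$ admissible, such that

$$g=-\tau^N(1+o(1))\ \text{ for }|z|\ge\rho/4,\qquad|g(e^{i\xi})|\le|\tau_q|^Ne^{o(d)}|\sin\xi|^{q+2}.\tag{22}$$

In particular, $g^*=o(1)$ for $|z|\ge1$, and $|1/g|_R$ and $|g^*/g|_R$ are $o(1)$.

We next seek $t_\pm\in\mathcal W$, containing only positive powers, such that

$$C_\pm=1\pm g(1+t_\pm)\pm g^*(1+t_\pm^*)$$

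satisfies $\Pi\{C_\pm/(gW_\pm)\}=0$. This is the equation

$$t_\pm=-\Pi\Big[(W_\pm^{-1}-1)(1+t_\pm)+\frac{\pm1+g^*(1+t_\pm^*)}{gW_\pm}\Big].$$

It is again a contraction, and its solution is admissible with $\|t_\pm\|=o(1)$. The series $C_\pm/W_\pm$ has no exponent above $d$ and is fixed by $*$. It is therefore a Laurent polynomial of degree at most $d$.

*Step 4: The fixed point.* We now define new parameter values, marked by tildes.

At $z=z^0_{\pm,k}(1+w/d)$, (17) and (22) give

$$1-(\pm\tau)^N=1-e^w+o(1),\qquad C_\pm=1-e^w+o(1),$$

uniformly for $|w|\le4$. By Rouché's theorem, each function has exactly one zero in this disk, at $w=o(1)$. The first relation thus shows that, for a given sign, the disks $|w|\le1$ are disjoint. The second defines a zero $z^0_{\pm,k}(1+\tilde\delta_{\pm,k})$ of $C_\pm$ in each of them. By admissibility, the $\tilde\delta$'s have the required symmetries.

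These $d$ zeros and their reflections in the unit circle are all the zeros of $C_\pm/W_\pm$. Hence

$$C_\pm=\tilde\alpha_\pm^2\tilde P_\pm\tilde P_\pm^*W_\pm,\tag{23}$$

where $\tilde P_\pm$ is formed from $a$ and $\tilde\delta$. On the unit circle, $C_\pm$ and $W_\pm$ are positive and equal to $1+o(1)$, and $|\tilde P_\pm|=|1-(\pm\tau)^N|(1+o(1))=1+o(1)$. So we may take $\tilde\alpha_\pm>0$, and then $\tilde\alpha_\pm=1+o(1)$. The two values agree when $q$ is odd.

On $4/\rho\le|z|\le\rho/4$, define $f_\pm=\log\{P_\pm(1+X_\pm)\}$ by adding the principal logarithms of the factors. Put $i\Psi_\pm=(f_\pm-f_\pm^*)/2$. On the unit circle, $\Psi_\pm$ is the phase of $\zeta_\pm/e_\pm$. Expanding (19) gives

$$i\Psi_\pm=\sum_{l\ge1}\frac{(\pm1)^l\Lambda_l}{2l}\{\tau^l-(\tau^*)^l\}+O\Big(\frac{|z|+|z|^{-1}}\rho+\|X_\pm\|\Big).\tag{24}$$

The first part of the remainder accounts for the $\delta$'s and the relabeling. The term with $l=1$ is exactly $\pm ia$.

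By admissibility,

$$\vartheta=\tfrac12(\Psi_+-\Psi_-)\in\mathcal V,\qquad\tfrac12(\Psi_++\Psi_-)=\sum_{j\ge1}\gamma_j\sin2j\xi,$$

with real $\gamma_j$. Only odd $l$ contribute to $\vartheta$, so (16) and (24) give $\vartheta=a+o(1)$ on $\frac12\le|z|\le2$. Only even $l$ contribute to the second function. For large $N$ it is therefore bounded on the whole annulus by a constant $C_1$ that does not depend on $C_0$. Thus $|\gamma_j|\le2C_1(2R)^{-j}$.

Choose $C_0=4C_1$ and put

$$\beta(\xi)=\sum_{j\ge1}\Big(\sum_{l\ge0}\gamma_{2^lj}\Big)\sin j\xi.$$

Let $\tilde\eta$ consist of the odd harmonics of $\beta$. It satisfies (20), and

$$\sum_j\gamma_j\sin2j\xi-\tilde\eta(\xi)=\beta(2\xi)-\beta(\xi).\tag{25}$$

Finally, put $\tilde a=\vartheta_0+a-\mathcal H\vartheta=\vartheta_0+o(1)$.

For large $N$ we have mapped the parameter set into itself. The map is continuous, because solutions of uniform contractions and simple zeros depend continuously on parameters. By Schauder's theorem it has a fixed point, which we use from now on.

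*Step 5: The filter.* At the fixed point, (23) says that $|\zeta_\pm|^2=C_\pm$ on the unit circle. Since $\mathbf I+\mathbf E$ is unitary there, (21) shows that $C_++C_-$ has degree at most $d$. With $t=t_+-t_-$, this sum equals $2+gt+g^*t^*$. Dividing by $g$ and applying $\Pi$ gives

$$t+\Pi(g^*t^*/g)=0.$$

Because $|g^*/g|_R<1$, we have $t=0$. So $C_\pm=1\pm Z$ for a real function $Z$ on the circle. By (22) and $a=\vartheta_0+o(1)$,

$$|Z|\le\epsilon_d|\sin\xi|^{q+2},\qquad\epsilon_d=\rho^{-d}e^{o(d)}.\tag{26}$$

Let $\mu=(\zeta_++\zeta_-)/2$ and $H=e^{-i\eta}\mu$. Then $H$ has real coefficients, and (15) gives $|H(z)|^2+|H(-z)|^2=1$. By (21) and the factorization $\mathbf T(\mathbf I+\mathbf E)$, it is a Laurent polynomial whose exponents span at most $d+O(\log^3d)$.

With $\Theta=\ell+\vartheta$, (25) gives

$$H(e^{i\xi})=e^{i\{\beta(2\xi)-\beta(\xi)+\kappa\xi/2\}}\cdot\tfrac12\big\{\sqrt{1+Z}\,e^{i\Theta}+\sqrt{1-Z}\,e^{-i\Theta}\big\}.$$

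The fixed point has $\mathcal H\vartheta=\vartheta_0$. Thus $\Theta-\Theta_0$ vanishes to order $q+1$ at $0$ and $\pi$. It is also $o(1)$ on $\frac12\le|z|\le2$, so $|\Theta-\Theta_0|=o(1)|\sin\xi|^{q+1}$. Since $|\cos\Theta_0(\xi)|\asymp|\cos(\xi/2)|^{q+1}$, we obtain from (26)

$$H(e^{i\xi})=e^{i\{\beta(2\xi)-\beta(\xi)+\kappa\xi/2+\theta(\xi)\}}(1+o(1))\cos\Theta_0(\xi).\tag{27}$$

Here $\theta$ and the $o(1)$ term are real, and $|\theta(\xi)|\le C\epsilon_d|\sin\xi|$.

We have $H(1)=1$, and the only zero of $H$ on the circle is one of order $q+1$ at $-1$. By the criterion stated in Section 2, $H$ is the filter of a scaling function $\varphi$.

*Step 6: Regularity and reversal.* For $0\le\xi\le\pi$,

$$\cos\Theta_0(\xi)\le\frac\pi{2I_q}\int_\xi^\pi\sin^qt\,dt\le\frac{2^q\pi}{(q+1)I_q}\cos^{q+1}\frac\xi2=\frac{I_{q+1}}4\Big(2\cos\frac\xi2\Big)^{q+1}.$$

We used $\sin^qt\le2^q\cos^q(t/2)\sin(t/2)$ and $I_qI_{q+1}=2\pi/(q+1)$.

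If $2^k\le|\xi|<2^{k+1}$, then $\prod_{j=1}^k|2\cos(\xi/2^{j+1})|\le1/\sin\frac12$. Retaining $k$ factors in the product for $\hat\varphi$ therefore gives

$$|\hat\varphi(\xi)|\le C\{I_{q+1}/4+o(1)\}^k.$$

This is the asserted decay, and it holds with some exponent $s>1$.

In the same product, the terms involving $\beta$ telescope. By (27),

$$\hat\varphi(\xi)^2=e^{2i\beta(\xi)+i\kappa\xi}|\hat\varphi(\xi)|^2e^{2i\Gamma(\xi)},\qquad|\Gamma(\xi)|\le\sum_{j\ge1}|\theta(2^{-j}\xi)|\le C\epsilon_d\log(2+|\xi|).$$

The first factor has period $2\pi$, and $\sum_l|\hat\varphi(\xi+2\pi l)|^2=1$. Lemma 2.2 and the decay estimate give

$$|B(e^{i\xi})|\ge1-2\sum_l|\hat\varphi(\xi+2\pi l)|^2\,\Gamma(\xi+2\pi l)^2\ge1-C\epsilon_d^2.$$

Hence $\Delta(\varphi)\le C\epsilon_d$.

Given $L$, we can choose $N$ so that the exponents of $H$ span at most $L$ and $d=L-O(\log^3L)$. Then $\epsilon_d=(K_qL)^{-L/q}e^{o(L)}$. ∎

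### 5.4 Proof of Theorem 3.4

Put $\rho=(CL)^{1/q}$. Suppose that, along a sequence $L\to\infty$,

$$\alpha=\|\varphi-\varphi(\kappa-\cdot)\|_{L^2}\le\rho^{-2L/3}.$$

After translating and possibly reflecting $\varphi$, we may assume that its support lies in $[0,L]$ and that $0<\kappa\le L$. The formula $c_k=2\int\varphi(x)\varphi(2x-k)\,dx$ gives $|c_k-c_{\kappa-k}|\le2\sqrt2\,\alpha$.

Let $f(\xi)=e^{-i\kappa\xi/2}H(e^{i\xi})$. All coefficients of $\operatorname{Im}f$ are $O(\alpha)$, as are the coefficients of $f$ at frequencies above $\kappa/2$. We define a real function $s$, and put $\Sigma(\xi)=s(\xi)^2+s(\xi+\pi)^2$, as follows.

- If $\kappa\ge2L/3$, take $s=\operatorname{Re}f$. By (2), $\Sigma=1+O(L^2\alpha^2)$, and $\Sigma$ has degree at most $4L/3$.
- If $\kappa<2L/3$, take $s$ to be $\operatorname{Re}f$ with the frequencies exceeding $\kappa/2$ in absolute value removed. Then $\Sigma=1+O(L\alpha)$, and $\Sigma$ has degree at most $2L/3$.

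In both cases $\Sigma=1+o(1)$ on $2/\rho\le|z|\le\rho/2$. The Laurent polynomial $U=\{s(\xi)+is(\xi+\pi)\}^2$ therefore has none of its at most $3L$ zeros in that annulus. Factoring $U$ shows that its phase $\Phi$ has $\Phi'=\sum\psi_je^{ij\xi}$ with

$$|\psi_j|\le3L(2/\rho)^{|j|},\qquad j\ne0.$$

This gives condition (a) of Lemma 5.1.

Each derivative of $s-f$ of fixed order is at most $\alpha$ times a power of $L$. Each such derivative of $f$ is at most a power of $L$. Moreover, $f$ vanishes to order $q+1$ at $\pi$ and equals $\pm1$ at $0$ and $2\pi$. Hence $U(\pm1)=\pm1+o(1)$, which gives (c). Condition (b) follows from

$$\Phi'(\xi)=2\{s(\xi)s'(\xi+\pi)-s'(\xi)s(\xi+\pi)\}/\Sigma(\xi).$$

The lemma now yields $3\cdot2^q/C\ge2/(\pi K_q)$, which is false if $C$ is large. ∎

## APPENDIX: TWO APPROXIMATION LEMMAS

The notation is that of Section 5.3.

**Lemma A.1.** There is a polynomial $g$ of degree $d$, depending continuously on $a$, such that $(g,-g)$ is admissible and (22) holds.

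*Proof.* Let $S(z)=\{(z-z^{-1})/(2i)\}^{q+2}$, and write

$$-\tau^N/S=\tau_q^Nz^{d-q-2}f(z),\qquad f(z)=\sum_{l\ge0}f_lz^{-2l}\quad(|z|>1).$$

Put $x=\log d$ and $k=\lceil d/x^2\rceil$. Since $\tau/(\tau_qz^q)=1+O(z^{-2})$, we have $|\log|f||\le Ck$ for $|z|\ge x$. Hence $|f_l|\le e^{Ck}x^{2l}$.

Let $p=\sum_{l\le k}f_lz^{-2l}$ and $g=\tau_q^Nz^{d-q-2}Sp$. For large $N$ this is a polynomial of degree $d$. Truncation preserves admissibility and continuity in $a$.

For $|z|\ge\rho/4$,

$$|p/f-1|\le e^{C'k}(4x/\rho)^{2k}=o(1).$$

On the unit circle, $|p|\le(k+1)e^{Ck}x^{2k}=e^{o(d)}$. These two bounds give (22). ∎

**Lemma A.2.** Let $\eta$ satisfy (20). In the coordinates $(\zeta_+,\zeta_-)$, multiplication of $\mu$ by $e^{-i\eta}$ factors as $\mathbf T(\mathbf I+\mathbf E)$. Both factors are matrices over $\mathcal W$ that depend continuously on $\eta$, are unitary on the unit circle, and preserve the pairs arising from real $\mu$. The entries of $\mathbf T$ are Laurent polynomials of degree $O(\log^3d)$, and $\|\mathbf E\|=O(1/\log d)$.

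*Proof.* The vector $(\zeta_+,\zeta_-)$ is obtained from the even and odd parts of $\mu$ by twice a constant unitary matrix. So we may work with these parts instead. For odd $j$, let

$$\mathbf N_j=\begin{pmatrix}0&-z^{-j}\\z^j&0\end{pmatrix}.$$

For real $t$, the matrix $e^{t\mathbf N_j}=\mathbf I\cos t+\mathbf N_j\sin t$ is unitary on the circle and has degree at most $|j|$. It preserves parity and real coefficients.

Multiplication by $z^j-z^{-j}$ has matrix $\mathbf N_j-\mathbf N_{-j}$. Thus multiplication by $e^{-i\eta}$ has matrix $e^{\mathbf S}$, where

$$\mathbf S=-\tfrac12\sum_j\eta_j(\mathbf N_j-\mathbf N_{-j}).$$

With $J=\lceil\log d\rceil$, take

$$\mathbf T=\Big(\prod_{1\le j\le J,\ j\text{ odd}}e^{-\eta_j\mathbf N_j/(2J)}e^{\eta_j\mathbf N_{-j}/(2J)}\Big)^J.$$

Its degree is at most $2J^3$. By (20), $|\eta_j|\,\|\mathbf N_{\pm j}\|\le C_02^{-j}$. The product in parentheses is therefore $\mathbf I+\mathbf S/J+O(J^{-2})$. It follows that $\mathbf T=e^{\mathbf S}+O(1/J)$, and also $\|\mathbf T^{-1}\|\le e^{C_0}$. Setting $\mathbf E=\mathbf T^{-1}e^{\mathbf S}-\mathbf I$ completes the proof. ∎
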